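# Metrizing Weak Convergence with Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a non-compact space, the maximum mean discrepancy (MMD) of a bounded, continuous, characteristic kernel need not metrize weak convergence. We ask on which groups invariance rules out this defect, and we answer the question for all connected, second countable, locally compact groups. Every continuous left-invariant characteristic kernel metrizes weak convergence if and only if, after dividing out the largest compact normal subgroup, the adjoint representation is proper and some coadjoint orbit spans the dual of the Lie algebra. No decay at infinity is assumed. For example, the property holds on $(\mathbb R^3)^m\rtimes SO(3)$ exactly when $m\le 3$, and on the group of translations and dilations of $\mathbb R^d$ exactly when $d=1$. It holds on a simply connected symmetric space unless the Euclidean factor is a line.

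## 1 Introduction

A bounded continuous kernel $k$ defines a seminorm on finite signed measures by $\|\rho\|_k^2=\iint k\,d\rho\,d\rho$. The MMD between probability measures $P$ and $Q$ is $\|P-Q\|_k$. The kernel is *characteristic* if the MMD vanishes only for $P=Q$, and *integrally strictly positive definite* (∫s.p.d.) if the seminorm is a norm. It *metrizes weak convergence* if $\|P_n-P\|_k\to0$ is equivalent to the weak convergence of $P_n$ to $P$. This last property is what justifies approximating a distribution by driving an MMD to zero.

Simon-Gabriel et al. (2023) showed that a characteristic kernel can fail to have it. Their counterexample singles out one point of the space and embeds it at the origin of the reproducing kernel Hilbert space (RKHS). The Stein kernels to which they apply their theorem single out a target distribution in the same way. Kernels on groups and homogeneous spaces, however, are usually chosen to treat all points alike. This leads to our question:

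> On which groups does every *invariant* characteristic kernel metrize weak convergence?

### 1.1 Previous results, contributions and paper structure

Call $k$ a *$C_0$ kernel* if it is bounded and each $k(x,\cdot)$ vanishes at infinity. For these kernels, metrization is completely understood.

**Theorem 1** (Sriperumbudur, 2016; Simon-Gabriel et al., 2023). *A continuous $C_0$ kernel on a locally compact, non-compact Hausdorff space metrizes weak convergence if and only if it is ∫s.p.d.*

The second of these papers used the theorem to refute an earlier statement, which it showed to be correct on compact spaces.

**Claim 2** (Simon-Gabriel and Schölkopf, 2018). *Every bounded, continuous, characteristic kernel on a locally compact Hausdorff space metrizes weak convergence.*

We are thus asking when symmetry restores Claim 2. On $\mathbb R^d$ it does not, for a familiar reason: a translation-invariant kernel whose spectral measure is atomic and has full support is characteristic, but it is almost periodic. See Modeste and Dombry (2024) for a study of translation-invariant MMDs.

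For other groups, Fukumizu et al. (2008) give criteria for being characteristic. On symmetric spaces, Steinert et al. (2025) and Said et al. (2026) derive universality from conditions on the spectrum of the kernel. Barp et al. (2024) give a sufficient condition on an RKHS for its MMD to enforce tightness. These works test individual kernels. To our knowledge, it has not been asked which non-compact groups make the step from separation to metrization automatic.

**Contributions.** The answer involves two conditions on a connected Lie group $G$ with Lie algebra $\mathfrak g$:

- **(I)** The map $\mathrm{Ad}:G\to GL(\mathfrak g)$ is proper.
- **(II)** Some coadjoint orbit spans $\mathfrak g^*$. Equivalently, some linear form on $\mathfrak g$ vanishes on no nonzero ideal.

Our main result, Theorem 13, says that Claim 2 holds for the invariant kernels of a connected group exactly when the quotient by its largest compact normal subgroup satisfies (I) and (II).

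The two conditions exclude two different failures. Without (I), distant points can look close, as on $\mathbb R^d$. With (I) but without (II), this never happens, and the MMD controls convergence to every Dirac mass. Yet for a suitable ∫s.p.d. kernel, a sequence can lose *all* its mass at infinity while converging in MMD to a probability measure. The construction of this kernel is the central part of the paper.

Both conditions have appeared in other problems. Condition (I), that is, compact center and closed adjoint group, describes the absolutely closed Lie groups of Omori (1966) and Goto (1973). Conditions of type (II) govern the existence of faithful irreducible representations: see Gaschütz (1954) for finite groups, Bekka and de la Harpe (2008) for countable groups, and Semal (2023, Prop. 2.4.30) for Lie groups. Our Lemma 5 is a standard argument in the tradition of Howe and Moore (1979), and rests on a theorem of Moore (1980).

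**Paper structure.** Section 1.2 collects notation and standard facts. Sections 2 to 4 treat Lie groups without compact normal subgroups. We show that (I) and (II) together are sufficient (Sec. 2), that (I) is necessary (Sec. 3), and that (II) is necessary (Sec. 4). Section 5 gives the general theorem and examples, and Section 6 concludes.

### 1.2 Notation, definitions, reminders

**Notations.** Groups are second countable, locally compact and Hausdorff. Kernels are real and continuous. Representations are unitary and strongly continuous. Measures are finite and signed, and $\|\rho\|$ is the total variation norm. We write $m_K$ for the Haar probability of a compact group $K$, and $g_n\to\infty$ if $(g_n)$ eventually leaves every compact set. On a vector space, $\hat f(\ell)=\int f(w)e^{i\ell(w)}\,dw$.

Let $K\subset G$ be a compact subgroup and $X=G/K$. A kernel on $X$ is *invariant* if $k(gx,gy)=k(x,y)$ for all $g\in G$; it is then bounded. We say that $(G,X)$ has **property (M)** if every invariant characteristic kernel on $X$ metrizes weak convergence. When $K=\{e\}$, we say that $G$ has (M).

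We identify measures on $X$ with measures $\rho$ on $G$ such that $\rho*m_K=\rho$. Averaging an invariant kernel on $G$ over right translations by $K$ in both variables gives an invariant kernel on $X$, with the same seminorm on these measures.

**Metrization and tightness.** Weak convergence implies tightness and MMD convergence. By Prokhorov's theorem, a characteristic kernel therefore metrizes weak convergence if and only if $\|P_n-P\|_k\to0$ forces $(P_n)$ to be tight.

**Invariant kernels and representations.** For a representation $\pi$, put $\pi(\rho)=\int\pi(g)\,d\rho(g)$. A $K$-fixed vector $\xi$ defines an invariant kernel with
$$k(gK,hK)=\operatorname{Re}\langle\pi(g)\xi,\pi(h)\xi\rangle,\qquad \|\rho\|_k=\|\pi(\rho)\xi\|. \tag{1}$$
Every invariant kernel has this form: let $G$ act on its complexified RKHS. In particular, $\|\tau*\rho\|_k\le\|\tau\|\,\|\rho\|_k$.

Invariant ∫s.p.d. kernels always exist. Indeed, the left regular representation $\lambda$ is injective on measures. So on $G$ we may take $\|\rho\|_k^2=\sum_m2^{-m}\|\lambda(\rho)e_m\|^2$ for an orthonormal basis $(e_m)$ of $L^2(G)$, and on $X$ we average over $K$.

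**Reduced groups.** Call a connected Lie group *reduced* if its only compact normal subgroup is $\{e\}$. Every connected group $G$ has a largest compact normal subgroup $C$, and $G/C$ is reduced (Iwasawa, 1949; Montgomery and Zippin, 1955). The center of a connected Lie group is $\ker\mathrm{Ad}$, so a reduced group satisfying (I) has trivial center.

For $\varphi\in C_c(G)$, the functions $g\mapsto(\delta_g*\rho)(\varphi)$ and $g\mapsto(\rho*\delta_g)(\varphi)$ lie in $C_0(G)$. The left and right stabilizers of a nonzero measure are therefore compact. Hence:

> **(∗)** On a reduced group, a measure that is left or right invariant under a nontrivial normal subgroup is zero.

**Ideals.** In a connected Lie group, the ideals of $\mathfrak g$ are the $\mathrm{Ad}(G)$-invariant subspaces. Minimal ideals are nonzero by convention. The group acts on the dual of any ideal by $g\ell=\ell\circ\mathrm{Ad}(g^{-1})$. The annihilator of the orbit $G\ell$ is the largest ideal in $\ker\ell$, which gives the equivalence in (II).

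For a representation on $\mathcal H$ and an ideal $\mathfrak n$, let $\mathcal H^{\mathfrak n}$ be the space of vectors fixed by $\exp\mathfrak n$. It is closed and $G$-invariant.

## 2 Sufficient conditions to metrize weak convergence

Under (I) and (II), an invariant characteristic kernel need not vanish at infinity. But it always contains a kernel to which Theorem 1 applies.

**Theorem 3.** *Let $G\neq\{e\}$ be reduced and satisfy (I) and (II). Every invariant characteristic kernel on $X=G/K$ is a sum $k_0+k_1$ of invariant kernels, where $k_0$ is an ∫s.p.d. $C_0$ kernel. In particular, $(G,X)$ has (M).*

We use three lemmata. The first describes the minimal ideals, and will serve again in Section 4. The second shows that any lack of decay comes from vectors fixed by an ideal. The third shows that a single convolution annihilates all such vectors.

**Lemma 4.** *Let $G$ be reduced, and let $\mathfrak a$ be the sum of the abelian minimal ideals of $\mathfrak g$.*

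1. *There are only finitely many non-abelian minimal ideals $\mathfrak s_1,\dots,\mathfrak s_r$.*
2. *The ideal $\mathfrak a$ is abelian, and $\exp$ is a topological isomorphism from $\mathfrak a$ onto a closed normal subgroup $A$.*
3. *Condition (II) holds if and only if some orbit in $\mathfrak a^*$ spans $\mathfrak a^*$.*
4. *For each $\varphi\in C_c(G)$ there is a constant $c_\varphi$ such that, for every measure $\rho$, the continuous function*
$$u_{\rho,\varphi}(w)=\int\varphi(g^{-1}\exp w)\,d\rho(g),\qquad w\in\mathfrak a,$$
*satisfies $\|u_{\rho,\varphi}\|_{L^1}\le c_\varphi\|\rho\|$. If $\hat u_{\rho,\varphi}=0$ for all $\varphi$, then $\rho=0$.*

**Lemma 5.** *Let $G$ be reduced and satisfy (I), and let $\pi$ be a representation on $\mathcal H$.*

1. *If $\|\mathrm{Ad}\,g_n\|\to\infty$ and $\pi(g_n)u\to v$ weakly, then $v\in\mathcal H^{\mathfrak n}$ for some nonzero ideal $\mathfrak n$.*
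2. *If $\mathcal H^{\mathfrak n}=0$ for all nonzero ideals $\mathfrak n$, then every coefficient $g\mapsto\langle\pi(g)u,u'\rangle$ vanishes at infinity.*

**Lemma 6.** *Let $G\ne\{e\}$ be reduced and satisfy (II). For every measure $\rho\ne0$ there is a measure $\tau$ such that $\tau*\rho\ne0$, $\tau(G)=0$, and $\pi(\tau)\mathcal H^{\mathfrak n}=0$ for every representation $\pi$ and every nonzero ideal $\mathfrak n$.*

**Proof of Lemma 4.** (1) Distinct minimal ideals intersect trivially, so they commute. If a non-abelian minimal ideal met the sum of the others nontrivially, it would lie in that sum and commute with itself. The sum of the non-abelian ones is therefore direct, and their number is finite.

(2) For the same reason, $\mathfrak a$ is abelian. The closure of $\exp\mathfrak a$ is a connected abelian normal Lie subgroup, hence the product of a vector group and a torus. The torus is its largest compact subgroup, so it is normal in $G$, and therefore trivial. Thus $\exp\mathfrak a$ is a linear subspace of a closed vector group.

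(3) A spanning orbit in $\mathfrak g^*$ restricts to a spanning orbit in $\mathfrak a^*$. Conversely, suppose that $\mathfrak a^*$ has one. The forms $\ell\in\mathfrak g^*$ whose restriction to $\mathfrak a$ has a spanning orbit then form a non-empty open set. This set is not covered by the finitely many proper subspaces $\mathfrak s_i^\perp$. So it contains a form that vanishes on no minimal ideal.

(4) Let $L=\operatorname{supp}\varphi$. If $g^{-1}\exp w$ and $g^{-1}\exp w'$ lie in $L$, then $\exp(w'-w)\in L^{-1}L$. By (2), the function $w\mapsto\varphi(g^{-1}\exp w)$ is thus supported in a translate of a compact set that does not depend on $g$. This gives the bound. If $\hat u_{\rho,\varphi}=0$, then $\int\varphi(g^{-1})\,d\rho(g)=u_{\rho,\varphi}(0)=0$, which gives the last statement. ∎

**Proof of Lemma 5.** We use the following form of Moore (1980, Thm. 1.1). *For a connected Lie group $G$ and $Y\in\mathfrak g$, there is an ideal $\mathfrak n$ such that the group $(e^{t\,\mathrm{ad}Y})_{t\in\mathbb R}$ is bounded on $\mathfrak g/\mathfrak n$ and such that, in every representation, each vector fixed by $\exp\mathbb RY$ is fixed by $\exp\mathfrak n$.*

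(1) Let $c_n=\|\mathrm{Ad}\,g_n\|$. Choose $W_n\in\mathfrak g$ of norm $1/c_n$ such that $Y_n=\mathrm{Ad}(g_n)W_n$ has norm one. Passing to a subsequence, $Y_n\to Y\ne0$. For each $t$,
$$\|\pi(\exp tY_n)\pi(g_n)u-\pi(g_n)u\|=\|\pi(\exp tW_n)u-u\|\to0 .$$
Since $\pi(\exp tY_n)^*\to\pi(\exp tY)^*$ strongly, taking weak limits gives $\pi(\exp tY)v=v$.

The operator $\mathrm{ad}\,Y_n$ is conjugate to $\mathrm{ad}\,W_n$, which tends to zero. Comparing characteristic polynomials shows that $\mathrm{ad}\,Y$ is nilpotent. It is nonzero because the center is trivial. Hence $e^{t\,\mathrm{ad}Y}$ is unbounded on $\mathfrak g$, and Moore's ideal is nonzero.

(2) Suppose that $g_n\to\infty$ and $|\langle\pi(g_n)u,u'\rangle|\ge c>0$. By (I), $\max(\|\mathrm{Ad}\,g_n\|,\|\mathrm{Ad}\,g_n^{-1}\|)\to\infty$. Pass to a subsequence and, if necessary, replace $(g_n,u,u')$ by $(g_n^{-1},u',u)$. We may then assume that $\|\mathrm{Ad}\,g_n\|\to\infty$ and that $\pi(g_n)u$ has a nonzero weak limit. This contradicts (1). ∎

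**Proof of Lemma 6.** We first treat the abelian minimal ideals, of which there may be infinitely many. If $\mathfrak a=0$, put $\tau_0=\delta_e$. Otherwise let $d=\dim\mathfrak a$. By Lemma 4(3), there are $g_1,\dots,g_d\in G$ for which the homogeneous polynomial
$$p(\ell)=\det(g_1\ell,\dots,g_d\ell),\qquad\ell\in\mathfrak a^*,$$
is nonzero. It vanishes on every proper invariant subspace of $\mathfrak a^*$. Let $f$ be the real Schwartz function on $\mathfrak a$ with $\hat f(\ell)=p(\ell)^2e^{-|\ell|^2}$, and let $\tau_0$ be the image of $f(w)\,dw$ under $\exp$.

We have $u_{\tau_0*\rho,\varphi}=f*u_{\rho,\varphi}$, and $\hat f\neq0$ on a dense set. So $\tau_0*\rho\ne0$ by Lemma 4(4).

Let $\mathfrak n\subset\mathfrak a$ be a nonzero ideal. Then $\hat f$ vanishes on $\mathfrak n^\perp$, so $f$ integrates to zero on every coset of $\mathfrak n$. For $v\in\mathcal H^{\mathfrak n}$, the map $w\mapsto\pi(\exp w)v$ is constant on these cosets. Hence $\pi(\tau_0)v=0$.

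Next, for $i=1,\dots,r$, use (∗) to choose $s_i$ in the normal subgroup generated by $\exp\mathfrak s_i$ such that $\tau_i=\delta_{s_i}-\delta_e$ satisfies $\tau_i*\dots*\tau_0*\rho\ne0$. Put $\tau=\tau_r*\dots*\tau_0$. For a minimal ideal $\mathfrak n$, the space $\mathcal H^{\mathfrak n}$ is preserved by every $\pi(\tau_i)$ and annihilated by one of them. Every nonzero ideal contains a minimal one, so $\pi(\tau)\mathcal H^{\mathfrak n}=0$ in general. Applying this to the trivial representation gives $\tau(G)=0$. ∎

**Proof of Theorem 3.** Write $k$ as in (1). Let $\mathcal H_1$ be the closed span of the spaces $\mathcal H^{\mathfrak n}$ with $\mathfrak n\ne0$, and let $\mathcal H_0=\mathcal H_1^\perp$. Both spaces are invariant, so the components $\xi_0,\xi_1$ of $\xi$ are $K$-fixed. They define invariant kernels with $k=k_0+k_1$. By Lemma 5(2), $k_0$ is a $C_0$ kernel.

Suppose that $\pi(\rho)\xi_0=0$ for a nonzero measure $\rho$ on $X$, and take $\tau$ from Lemma 6. Since $\pi(\rho)\xi_1\in\mathcal H_1$,
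$$\pi(\tau*\rho)\xi=\pi(\tau)\pi(\rho)\xi_1=0 .$$
But $\tau*\rho$ is a nonzero measure on $X$ of total mass zero, so it is a multiple of the difference of two distinct probability measures. This contradicts the assumption that $k$ is characteristic.

Thus $k_0$ is ∫s.p.d. Since $\|\cdot\|_{k_0}\le\|\cdot\|_k$, Theorem 1 shows that $k$ metrizes weak convergence. ∎

## 3 Necessary condition on the adjoint representation

When (I) fails, the almost periodic kernels of $\mathbb R^d$ have an analogue on $G$, and metrization fails at every target.

**Theorem 7.** *Let $G$ be reduced and fail (I). On each $X=G/K$ there is an invariant ∫s.p.d. kernel $k$, and there is a sequence $g_n\to\infty$ in $G$, such that $\|\delta_{g_n}*P-P\|_k\to0$ for every probability measure $P$. In particular, $(G,X)$ does not have (M).*

**Proof.** We first find continuous homomorphisms $q_m:G\to G_m$ and a sequence $g_n\to\infty$ such that

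- (a) each compact subset of $G$ is mapped injectively by some $q_m$;
- (b) for each $m$, $q_m(g_n)\to e$ as $n\to\infty$.

Suppose that $G$ has a central element $z\ne e$. The normal subgroup $\langle z\rangle$ is not relatively compact. By Weil's lemma (Hewitt and Ross, 1979, Thm. 9.1), it is then infinite, discrete and closed. Take the quotient maps onto $G_m=G/\langle z^{m!}\rangle$, and $g_n=z^{n!}$.

Suppose instead that the center is trivial, so that $\mathrm{Ad}$ is injective. As it is not proper, there are $h_n\to\infty$ such that $\mathrm{Ad}\,h_n$ converges in $GL(\mathfrak g)$. After thinning this sequence, $g_n=h_{n+1}h_n^{-1}\to\infty$. Take $G_m=GL(\mathfrak g)$ and $q_m=\mathrm{Ad}$ for all $m$.

Now choose invariant ∫s.p.d. kernels $\kappa_m$ on $G_m$ with $\kappa_m(e,e)=1$, and put
$$k(g,h)=\sum_m2^{-m}\kappa_m(q_mg,q_mh).$$
If $\|\rho\|_k=0$, then $(q_m)_*\rho=0$ for all $m$. Given a compact set $L$, take $m$ as in (a). Then
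$$|\rho|(L)=\|(q_m)_*(\rho|_L)\|=\|(q_m)_*(\rho|_{G\setminus L})\|\le|\rho|(G\setminus L).$$
Letting $L$ increase to $G$ gives $\rho=0$. So $k$ is ∫s.p.d.

By (b) and dominated convergence in $m$, $\|\delta_{g_n}*P-P\|_k\to0$. The sequence $\delta_{g_n}*P$ is not tight. Averaging $k$ over $K$ gives the kernel on $X$. ∎

Condition (I) is exactly what excludes failures at Dirac masses.

**Proposition 8.** *Let $G$ be reduced and satisfy (I), and let $k$ be an invariant characteristic kernel on $G$. If $\|P_n-\delta_x\|_k\to0$, then $P_n\to\delta_x$ weakly.*

**Proof.** We may assume that $x=e$. The function
$$\psi(g)=k(e,e)-k(g,e)=\tfrac12\|\pi(g)\xi-\xi\|^2$$
is continuous and positive away from $e$, and $P_n(\psi)\to0$. It suffices to show that $\liminf_{g\to\infty}\psi(g)>0$.

Otherwise $\psi(g_n)\to0$ for some $g_n\to\infty$. Since $\psi(g^{-1})=\psi(g)$, we may assume by (I) that $\|\mathrm{Ad}\,g_n\|\to\infty$. Lemma 5(1) then gives $\xi\in\mathcal H^{\mathfrak n}$ for a nonzero ideal $\mathfrak n$. So $\psi$ vanishes on $\exp\mathfrak n$, a contradiction. ∎

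## 4 Necessary condition on the coadjoint orbits

Proposition 8 might suggest that (I) alone implies (M). It does not.

**Theorem 9.** *Let $G$ be reduced, satisfy (I) and fail (II). There are an invariant ∫s.p.d. kernel $k$ on $G$ and probability measures $P,P_n$ such that $\|P_n-P\|_k\to0$, while $P_n(L)\to0$ for every compact set $L$.*

**Remark 10** (On the mechanism behind Theorem 9). The converse part of Theorem 1 rests on measures that spread out until a $C_0$ kernel no longer sees them. We adapt this idea of Simon-Gabriel et al. (2023) to infinitely many directions at once. Our kernel has infinitely many components, and $P_n$ spreads a fraction $2^{-j}$ of its mass along the $j$-th of a family of normal subgroups. In the limit, the $j$-th component sees only that fraction, and does not notice that it has moved. The difficulty is to make this small fraction look like the whole of $P$, for every $j$, while the components together still separate all measures.

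We need two lemmata. The first provides the target $P$.

**Lemma 11.** *Let $G\ne\{e\}$ be reduced and satisfy (I). There are a probability measure $P$ and a measure $\sigma$ on $G$ such that*

1. *$P*\sigma=0$;*
2. *if a measure $\rho$ satisfies $\rho*\delta_g*\sigma=0$ for all $g\in G$, then $\rho=0$.*

The second concerns representations induced from the subgroup $A=\exp\mathfrak a$ of Lemma 4. For $\ell\in\mathfrak a^*$, let $\mathcal H_\ell$ be the separable Hilbert space of measurable functions $F:G\to\mathbb C$ such that
$$F(x\exp w)=e^{-i\ell(w)}F(x)\quad(w\in\mathfrak a),\qquad |F|\in L^2(G/A),$$
where $G/A$ carries its left Haar measure. Put $\pi_\ell(g)F(x)=F(g^{-1}x)$. Since $\exp(-w)\,x=x\exp(-\mathrm{Ad}(x^{-1})w)$, the group $A$ acts by multiplication:
$$\pi_\ell(\exp w)F(x)=e^{i(x\ell)(w)}F(x). \tag{2}$$

**Lemma 12.** *Let $(\ell_j)$ visit every non-empty open subset of $\mathfrak a^*$ infinitely often. If $\|\rho_j-\rho\|\to0$ and $\pi_{\ell_j}(\rho_j)=0$ for all $j$, then $\rho=0$.*

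**Proof of Lemma 11.** The group $G$ is not compact, so by (I) the group $\mathrm{Ad}(G)$ is unbounded. Hence there are $Y\in\mathfrak g$ and $h_n\in G$ such that
$$c_n=|\mathrm{Ad}(h_n)Y|\to\infty,\qquad \mathrm{Ad}(h_n)Y/c_n\to Z\ne0 .$$

The probability density $a(t)=(1-\cos t)/(\pi t^2)$ has Fourier transform supported in $[-1,1]$. Choose a real Schwartz function $b$ with $\hat b=1$ on $[-1,1]$, so that $a*b=a$. Let $P$ and $\beta$ be the images of $a(t)\,dt$ and $b(t)\,dt$ under $t\mapsto\exp tY$. Then $\sigma=\delta_e-\beta$ satisfies $P*\sigma=0$.

Suppose that $\rho*\delta_g=\rho*\delta_g*\beta$ for all $g$. Then, for all $g\in G$ and $s\in\mathbb R$,
$$\|\rho*\delta_{g\exp(sY)g^{-1}}-\rho\|=\|\rho*\delta_g*(\beta*\delta_{\exp sY}-\beta)\|\le|s|\,\|b'\|_{L^1}\|\rho\| .$$
Fix $h\in G$ and $t\in\mathbb R$, and take $g=hh_n$ and $s=t/c_n$. The right-hand side tends to zero, while $g\exp(sY)g^{-1}\to h\exp(tZ)h^{-1}$. Testing against $C_c(G)$ shows that $\rho$ is right invariant under $h\exp(tZ)h^{-1}$. These elements generate a nontrivial normal subgroup, so $\rho=0$ by (∗). ∎

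**Proof of Lemma 12.** For $\varphi\in C_c(G)$, the function
$$\varphi^\ell(x)=\int_{\mathfrak a}\varphi(x\exp w)e^{i\ell(w)}\,dw$$
is a bounded continuous element of $\mathcal H_\ell$. For a measure $\nu$, the vector $\pi_\ell(\nu)\varphi^\ell$ is represented by the continuous function $x\mapsto\int\varphi^\ell(g^{-1}x)\,d\nu(g)$, whose value at $e$ is $\hat u_{\nu,\varphi}(\ell)$. The hypothesis therefore gives $\hat u_{\rho_j,\varphi}(\ell_j)=0$. By Lemma 4(4),
$$|\hat u_{\rho,\varphi}(\ell_j)|\le c_\varphi\|\rho-\rho_j\|\to0 .$$
Every point of $\mathfrak a^*$ is the limit of a subsequence of $(\ell_j)$, and $\hat u_{\rho,\varphi}$ is continuous. So $\hat u_{\rho,\varphi}=0$ for all $\varphi$, and $\rho=0$. ∎

**Proof of Theorem 9.**

*Step 1: the directions of escape.* Since (II) fails, Lemma 4(3) shows that $\mathfrak a\ne0$ and that $E_\ell=\operatorname{span}(G\ell)$ is a proper subspace of $\mathfrak a^*$ for every $\ell\in\mathfrak a^*$. Let $U$ be the set where $\dim E_\ell$ is maximal. It contains a dense open set, namely the set where a suitable minor, a nonzero polynomial in $\ell$, does not vanish.

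Fix a countable dense set $D\subset G$ and a countable base of non-empty open subsets of $\mathfrak a^*$. Let $(O_j,g_j)_{j\ge1}$ list every pair formed by a basic open set and an element of $D$, each pair infinitely often. Choose inductively
$$\ell_j\in(O_j\cap U)\setminus(E_{\ell_1}\cup\dots\cup E_{\ell_{j-1}}),$$
and write $E_j=E_{\ell_j}$ and $\pi_j=\pi_{\ell_j}$. The spaces $E_j$ are distinct and have the same dimension. If $x\ell_i\in E_j$ for some $x\in G$, then $E_i\subset E_j$, and hence $i=j$.

Let $\mathfrak n_j\subset\mathfrak a$ be the annihilator of $E_j$, which is nonzero. We have shown that, for every $x\in G$, the form $x\ell_i$ vanishes on $\mathfrak n_j$ if and only if $i=j$.

Fix a Euclidean norm on $\mathfrak a$. Let $\gamma_{j,n}$ be the image under $\exp$ of the centered Gaussian measure on $\mathfrak n_j$ with covariance $n\,\mathrm{Id}$. By (2), $\pi_i(\gamma_{j,n})$ is multiplication by
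$$x\mapsto\exp\Big(-\tfrac n2\,\big\|(x\ell_i)|_{\mathfrak n_j}\big\|^2\Big).$$
Therefore
$$\pi_i(\gamma_{i,n})=\mathrm{Id},\qquad\text{and}\qquad \pi_i(\gamma_{j,n})\xrightarrow[n\to\infty]{}0\ \text{ strongly for } j\ne i. \tag{3}$$

*Step 2: the kernel.* Take $P$ and $\sigma$ from Lemma 11. Let $\varepsilon_j=2^{-j}$ and
$$\sigma_j=\sum_{p\ge0}\varepsilon_j^{\,p}\,\delta_{g_j^p}*\sigma .$$
Then $\|\sigma_j-\sigma\|\le2\varepsilon_j\|\sigma\|$, and
$$\sigma_j=\sigma+\varepsilon_j\,\delta_{g_j}*\sigma_j . \tag{4}$$
Let $(e_{jm})_{m\ge1}$ be an orthonormal basis of $\mathcal H_{\ell_j}$. Apply (1) to the representation $\bigoplus_{j,m}\pi_j$ and the vector with components $2^{-(j+m)/2}\pi_j(\sigma_j)e_{jm}$. This gives an invariant kernel with
$$\|\rho\|_k^2=\sum_{j,m}2^{-j-m}\,\|\pi_j(\rho*\sigma_j)e_{jm}\|^2 . \tag{5}$$

*Step 3: the kernel is ∫s.p.d.* Suppose that $\|\rho\|_k=0$, so that $\pi_j(\rho*\sigma_j)=0$ for all $j$. Since $\sigma_j\to\sigma$ in norm, Lemma 12 gives $\rho*\sigma=0$. Insert this into (4) and divide by $\varepsilon_j$ to get
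$$\pi_j(\rho*\delta_{g_j}*\sigma_j)=0\quad\text{for all }j .$$
Fix $g\in D$. Lemma 12 also applies along the indices $j$ with $g_j=g$, and gives $\rho*\delta_g*\sigma=0$. Testing against $C_c(G)$ extends this by continuity to all $g\in G$. By Lemma 11(2), $\rho=0$.

*Step 4: the escaping sequence.* Define the probability measures
$$P_n=\sum_{j\ge1}\varepsilon_j\;\gamma_{j,n}*P*\delta_{g_j}.$$
Since $\mathfrak n_j\ne0$, Lemma 4(2) shows that the $\gamma_{j,n}$-mass of each compact set tends to zero as $n\to\infty$. So, for compact $L$, dominated convergence gives
$$P_n(L)=\sum_j\varepsilon_j\int\gamma_{j,n}(Lg_j^{-1}x^{-1})\,dP(x)\to0 .$$

On the other hand, for each $i$, (3) gives the strong convergence
$$\pi_i(P_n*\sigma_i)\longrightarrow\varepsilon_i\,\pi_i(P*\delta_{g_i}*\sigma_i)=\pi_i(P*\sigma_i).$$
The equality follows from (4) and $P*\sigma=0$. All these operators have norm at most $2\|\sigma\|$. Dominated convergence in (5) now yields $\|P_n-P\|_k\to0$. ∎

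## 5 General case: connected groups and homogeneous spaces

We can now state the main result.

**Theorem 13.** *Let $G$ be a connected, second countable, locally compact group. Let $C$ be its largest compact normal subgroup, and $\bar G=G/C$.*

1. *Every continuous left-invariant characteristic kernel on $G$ metrizes weak convergence if and only if $\bar G$ satisfies (I) and (II).*
2. *Let $K\subset G$ be any compact subgroup. For $(G,G/K)$ to have (M), it is necessary that $\bar G$ satisfy (I), and sufficient that it satisfy (I) and (II).*

It only remains to see that $C$ plays no role.

**Lemma 14.** *Let $X=G/K$ and $\bar X=G/KC$. Then $(G,X)$ has (M) if and only if $(\bar G,\bar X)$ has (M).*

**Proof.** The projection $q:X\to\bar X$ is proper. The measure $m_C$ commutes with all measures on $G$. Every measure on $\bar X$ has a unique $C$-invariant lift to $X$, and the lift of $q_*\rho$ is $m_C*\rho$.

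Suppose that $(\bar G,\bar X)$ has (M), and let $k$ be invariant and characteristic on $X$. Averaging $k$ over $C$ in both variables gives an invariant kernel $\bar k$ on $\bar X$ with
$$\|q_*\rho\|_{\bar k}=\|m_C*\rho\|_k\le\|\rho\|_k .$$
The equality shows that $\bar k$ is characteristic. If $\|P_n-P\|_k\to0$, then $q_*P_n$ converges weakly. Since $q$ is proper, $(P_n)$ is tight. So $k$ metrizes weak convergence.

Conversely, let $\bar k$ be an invariant characteristic kernel on $\bar X$ that does not metrize weak convergence. Choose an invariant ∫s.p.d. kernel $\kappa$ on $X$, and put
$$k(x,y)=\bar k(qx,qy)+\langle\delta_x-m_C*\delta_x,\ \delta_y-m_C*\delta_y\rangle_\kappa .$$
This kernel is invariant, and $\|\rho\|_k^2=\|q_*\rho\|_{\bar k}^2+\|\rho-m_C*\rho\|_\kappa^2$. Hence it is characteristic. The second term vanishes on $C$-invariant measures. A sequence that converges for $\bar k$ but not weakly therefore lifts to one that converges for $k$ but not weakly. ∎

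**Proof of Theorem 13.** By Lemma 14, we may assume that $G$ is reduced. The trivial group satisfies (I), (II) and (M). For the other reduced groups, combine Theorems 3, 7 and 9. ∎

### 5.1 Examples

**Corollary 15.**

1. *A connected nilpotent group has (M) if and only if it is compact.*
2. *A connected semisimple Lie group has (M) if and only if its center is finite.*
3. *Let $H\subset GL_n(\mathbb R)$ be closed and connected. The group $\mathbb R^n\rtimes H$ has (M) if and only if $H$ fixes no nonzero vector and some $H$-orbit spans $(\mathbb R^n)^*$.*

**Proof.** Condition (I) forces $\bar G$ to have trivial center. This proves (1), and the necessity in (2). If $G$ is semisimple with finite center, then $\bar G$ is a product of centerless simple groups. The map $\mathrm{Ad}$ identifies it with the closed group $\mathrm{Aut}(\bar{\mathfrak g})^0$, and $\mathfrak a=0$. So (I) and (II) hold.

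For (3), note that only translations commute with all translations. Hence every nontrivial normal subgroup, and every nonzero ideal, meets $\mathbb R^n$ nontrivially. It follows that the group is reduced. It also follows that (II) holds exactly when some form on $\mathbb R^n$ vanishes on no nonzero $H$-invariant subspace, which is the stated orbit condition.

A nonzero $H$-fixed vector is central, and violates (I). Suppose that there is none, and let $\mathrm{Ad}(v,h)$ range over a compact subset of $GL(\mathfrak g)$. Its restriction to $\mathbb R^n$ is $h$, so $h$ stays in a compact subset of $H$. Then $\mathrm{Ad}(v,\mathrm{Id})$ stays bounded. This operator sends $(0,B)$ to $(-Bv,B)$ for each $B$ in the Lie algebra of $H$. These matrices $B$ have no common null vector, so $v$ stays bounded. This proves (I). ∎

Thus the rigid motion group $SE(d)=\mathbb R^d\rtimes SO(d)$ has (M) for $d\ge2$, although $\mathbb R^d$ does not. The group $\mathbb R^d\rtimes\mathbb R_{>0}$ of translations and dilations has (M) only for $d=1$.

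Now let $SO(d)$, with $d\ge3$, act simultaneously on $m$ vectors. The rotations span the space of all $d\times d$ matrices. So the orbit of a $d\times m$ matrix spans $\mathbb R^{d\times m}$ exactly when that matrix has rank $m$. Hence
$$(\mathbb R^d)^m\rtimes SO(d)\ \text{ has (M)}\iff m\le d .$$

Theorem 13(2) also settles the symmetric spaces.

**Corollary 16.** *Let $X$ be a simply connected Riemannian symmetric space with Euclidean factor $\mathbb R^d$, $d\ge0$, and let $G$ be the identity component of its isometry group. Then $(G,X)$ has (M) if and only if $d\ne1$.*

**Proof.** By the decomposition of $X$ into Euclidean, compact and non-compact type, $\bar G=SE(d)\times S$, where $S$ is a product of centerless non-compact simple groups. If $d=1$, the center of $\bar G$ is $\mathbb R$, and (I) fails. Otherwise both factors satisfy (I), by the proof of Corollary 15, and so does their product. The minimal ideals are the simple ideals of the Lie algebra of $S$ and, if $d\ge2$, the translations. As there are finitely many, (II) holds. ∎

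So Claim 2 holds for invariant kernels on hyperbolic spaces of dimension at least two. It fails on the cone of positive definite matrices with its affine-invariant metric, where the determinant splits off a line. It holds again on the matrices of determinant one.

Finally, condition (II) can cease to be necessary when $K\neq\{e\}$.

**Proposition 17.** *Let $K\subset SO(d)$ be closed and connected. Then $(\mathbb R^d\rtimes K,\ \mathbb R^d)$ has (M) if and only if $K$ fixes no nonzero vector.*

**Proof.** Necessity follows from Theorem 7 and the proof of Corollary 15(3). Suppose that $K$ fixes no nonzero vector, and put
$$\psi_\omega(x)=\int_K\cos\langle b\omega,x\rangle\,dm_K(b).$$
Fix $\omega\ne0$, let $E=\operatorname{span}(K\omega)$, and let $K_E$ be the image of $K$ in $SO(E)$. The group $E\rtimes K_E$ is reduced and satisfies (I). It acts on $L^2(K_E)$ by
$$\pi(v,a)F(b)=e^{i\langle b\omega,v\rangle}F(a^{-1}b).$$
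Each nonzero ideal contains a nonzero $K$-invariant subspace of $E$, and no $b\omega$ is orthogonal to such a subspace. So no nonzero ideal fixes a nonzero vector. Lemma 5(2), applied to $F=1$, shows that $\psi_\omega(x)\to0$ when the projection of $x$ onto $E$ tends to infinity.

Let $k$ be invariant and characteristic. Its spectral measure $\Lambda$ is $K$-invariant, and it has full support (Sriperumbudur et al., 2010, Thm. 9). Averaging over $K$ and using Jensen's inequality,
$$\|P_n-P\|_k^2=\int|\hat P_n-\hat P|^2\,d\Lambda\ \ge\ \int|P_n(\psi_\omega)-P(\psi_\omega)|^2\,d\Lambda(\omega).$$
Suppose that the left-hand side tends to zero. Every subsequence then has a further subsequence along which $P_n(\psi_\omega)\to P(\psi_\omega)$ for a dense set of $\omega$.

Given $\varepsilon>0$, choose a basis $\omega_1,\dots,\omega_d$ in this dense set, so close to $0$ that $\Psi=\sum_i(1-\psi_{\omega_i})$ satisfies $P(\Psi)<\varepsilon$. We have $\Psi\ge0$ everywhere and, by the decay just proved, $\Psi\ge1/2$ outside a compact set $L$. Hence $\limsup P_n(\mathbb R^d\setminus L)\le2\varepsilon$ along the further subsequence. That subsequence is thus tight, and converges weakly to $P$. So the whole sequence converges weakly to $P$. ∎

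For example, let $U(1)$ act on $\mathbb C^2$ by scalars. The homogeneous space $\mathbb C^2$ has (M), whereas the group $\mathbb C^2\rtimes U(1)$ does not.

## 6 Conclusion

Separation of probability measures implies metrization of their weak convergence on compact spaces. For invariant kernels, it also does so on a large class of non-compact groups, and we have determined the connected groups in this class. Once the compact normal subgroups are divided out, each invariant characteristic kernel on such a group dominates a $C_0$ kernel that already metrizes weak convergence. On every other connected group, some invariant characteristic kernel lets mass escape unnoticed, either by translation or by diffusion along infinitely many normal subgroups.

Two cases remain open. We have not classified the homogeneous spaces $G/K$ with $K\ne\{e\}$ for which $\bar G$ satisfies (I) but not (II); Proposition 17 shows that the answer there depends on $K$. Nor have we treated disconnected groups.
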